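# Predictive Coding Learns Nonlinear Control Systems from Polynomially Many Episodes

Claude

*Autonomous unpublished manuscript*

## Abstract

Decoder-free world models learn an encoder and latent dynamics without ever modeling images. Whether they can recover the state of a nonlinear system from a reasonable amount of data has remained unclear. Existing guarantees concern linear dynamics, assume infinite data, or grow exponentially with the state dimension. We give a decoder-free estimator that recovers the state up to a rigid motion. Its squared error is $\tilde O(\ln|\mathcal M|/n)$ for $n$ short episodes and a model class $\mathcal M$, with polynomial dependence on the dimension. The dynamics may be unknown, nonlinear and underactuated, provided that their linearizations are controllable and their curvature is low at the scale of the noise. The images may contain arbitrary action-independent distractors. We then show that, given invertible latent dynamics, any state-feedback controller can be run from images after polynomially many episodes, with no stability or coverage assumption.

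## 1 Introduction

Learning Controllable Embedding (LCE) methods encode images into a latent space, fit dynamics there, and plan with the fitted model (Watter et al., 2015; Levine et al., 2020). Shu et al. (2020) removed the decoder from this pipeline. Their method, PC3, rests on three principles: predictive coding, consistency and low curvature. Their analysis bounds a prediction loss by a mutual information gap, and it measures control by a cost that the learned encoder itself defines. It does not say whether the latent space is the true state space, or how much data is needed to find it.

The second question meets a known obstacle. Predictive information typically grows linearly with the state dimension, while a contrastive estimate from $N$ samples cannot exceed $\ln N$ (van den Oord et al., 2018; McAllester and Stratos, 2020). In high dimension, a negative drawn from the dataset is almost never close enough to the positive to be informative. Negatives simulated by the latent model cost no data, but a wrong model can then raise its score by simulating easy ones.

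We show that the structure used by locally-linear controllers removes this obstacle. Under controllability and low curvature, the actions provide coordinates that all candidate models share. In these coordinates one model can check the negatives of another. This leads to three results.

1. We recover the state of an unknown nonlinear system up to a rigid motion, without a decoder, at the parametric rate and with polynomial dependence on the dimension (Theorem 1).
2. Given invertible latent dynamics, we learn to run any state-feedback controller from images with polynomially many episodes (Theorem 2).
3. When the dynamics can be extrapolated from stationary exploration data, the two results combine to give near-optimal control toward a goal image, measured by the true state distance (Corollary 3).

These are statistical guarantees for a new estimator built on the three principles. They do not cover the original PC3 loss, and we make no claim of computational efficiency.

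## 2 Background

We consider the system
$$s_{t+1}=f^*(s_t,u_t)+w_t,\qquad x_t=g(s_t,e_t),$$
with states $s_t\in\mathbb R^d$, initial state $s_0\sim\mu$, and i.i.d. noise $w_t\sim\mathcal N(0,I)$. Any nondegenerate noise covariance takes this form after a linear change of coordinates. The distractor process $e=(e_t)$ is arbitrary and may be correlated in time. The variables $s_0$, $(w_t)$ and $e$ are independent, and they are drawn afresh in each episode. I.i.d. distractors correspond to the usual random emission $x_t\sim p(\cdot\mid s_t)$.

The learner sees only images and actions, and has no model of $g$. It has a finite class $\mathcal M=\mathcal E\times\mathcal F$ of models $(E,f)$, where each encoder $E$ is a measurable map into $\mathbb R^d$. The class contains a true model $M^*=(E^*,f^*)$ with $E^*(g(s,e))=s$. Nothing else is assumed about the encoders.

For an integer $k\ge1$, let $Y_f(s,v,\omega)$ be the state that $f$ reaches from $s$ under actions $v=u_{0:k-1}$ and noise $\omega=w_{0:k-1}$.

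**Definition 1.** Let $Y(s,v,\omega)\in\mathbb R^d$ be a $C^2$ map in which the last $d$ coordinates of $\omega$ enter additively, and let $L\ge\max(2,\dim v,\dim\omega)$. We call $Y$ *$(L,\beta)$-regular* if everywhere, in operator norm,
$$\|DY\|\le L,\qquad \|D^2Y\|\le\beta,\qquad \partial_vY\,\partial_vY^\top\succeq L^{-2}I.$$

The last matrix is the controllability Gramian of the linearized dynamics. We explore with *probing actions*, whose coordinates are independent with density $e^{-|u|/\tau}/(2\tau)$. We write $\nu$ for the joint density of any number of them. Throughout, every $f\in\mathcal F$ is $L$-Lipschitz, every $Y_f$ is $(L,\beta)$-regular, and
$$\beta+1/\tau\le 1/(18L^7).\tag{1}$$

Condition (1) limits curvature only at the scale of the noise. If the physical noise has standard deviation $\sigma$, then dividing states and actions by $\sigma$ leaves $L$ unchanged and multiplies $\beta$ by $\sigma$. For example, consider the mechanical system
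$$q'=q+hr,\qquad r'=r+h\,(a(q,r)+u),$$
where the force $a$ is any function with bounded continuous first and second derivatives. Coupled pendula are of this form. For $k=2$, the matrix $\partial_vY$ is block triangular with diagonal blocks $h^2I$ and $hI$. Hence (1) holds once $\sigma$ and $1/\tau$ are below an inverse polynomial in $d$, $1/h$ and the derivative bounds. Controllable linear systems qualify at every noise level.

Our dataset consists of $n\ge3$ episodes, each with $k+1$ probing actions. We fix a known $K\ge\max(L,\tau,\mathbb E|s_k|,\mathbb E|s_{k+1}|)$ for which $\mu$ satisfies the Poincaré inequality $\operatorname{Var}_\mu\psi\le K\,\mathbb E_\mu|\nabla\psi|^2$. This covers a fixed initial state, a Gaussian, and the uniform distribution on a box. For a failure probability $\delta\in(0,1)$, put
$$B=10K^3\ln(60n/\delta),\qquad \iota=\ln(10|\mathcal M|/\delta).$$

We write $\phi$ for the standard Gaussian density, $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$ for the squared Hellinger distance, and $\rho(a)=\min(1,|a|^2)$ for the truncated squared error. The notation $A\lesssim A'$ means $A\le(K\ln(n/\delta))^CA'$, and $C$ always denotes a universal constant.

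## 3 Identification Without a Decoder

This section gives the two facts behind the estimator. The first lets us translate between the latent spaces of different models. The second turns a good contrastive score into recovery of the state.

### 3.1 Actions as Shared Coordinates

Let $v\sim\nu$ and let $\omega$ be standard Gaussian. Denote by $p(y\mid s)$ the density of $Y(s,v,\omega)$, and by $q(v\mid s,y)$ the posterior density of the actions given $Y=y$. When $Y=Y_f$ we write $p_f$ and $q_f$. The posterior determines the endpoints in a stable way (see Appendix A.1 for proof).

**Lemma 1.** *Let $Y$ be $(L,\beta)$-regular, assume (1), and put $\lambda=3L^4(\beta+1/\tau)$.*

*(a) The function $\ln p(y\mid s)$ is $\lambda$-Lipschitz in $s$. For fixed $s,\omega$ and any $a\in\mathbb R^d$, the law of $Y+a$ is at most $e^{\lambda|a|}$ times the law of $Y$.*

*(b) For all $s,y,\tilde y$,*
$$L^{-C}\rho(y-\tilde y)\le H^2\big(q(\cdot\mid s,y),q(\cdot\mid s,\tilde y)\big)\le L^C\rho(y-\tilde y).$$

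*(c) Suppose also that*
$$|Y(s,v,0)-Y(\tilde s,v,0)|\ge|s-\tilde s|/L\quad\text{for all }s,\tilde s,v.\tag{2}$$
*Then $H^2\big(q(\cdot\mid s,y),q(\cdot\mid\tilde s,y)\big)\ge L^{-C}\rho(s-\tilde s)$.*

Two encoders may use unrelated latent coordinates, but their posteriors are distributions over the same actions. By (b), matching the posteriors matches the codes.

### 3.2 Rigidity of Predictive Codes

Let $m=f^*(s_k,u_k)$ be the true mean of the last state, and let $z=E(x_{k+1})$ for some encoder $E$. Let $\tilde m$ be any prediction of $z$ that is a function of $(x_0,s_k,u_k)$. Define
$$\tilde p(\cdot)=\mathbb E[\phi(\cdot-\tilde m)\mid x_0],\qquad p^+(\cdot)=\mathbb E[\phi(\cdot-m)\mid x_0].$$
The contrastive score of this prediction, relative to the true one, is
$$\ell=\ln\frac{\phi(z-\tilde m)}{\tilde p(z)}-\ln\frac{\phi(s_{k+1}-m)}{p^+(s_{k+1})}.\tag{3}$$
A *rigid motion* is a map $R(s)=Qs+b$ with $Q$ orthogonal. Only rigid copies of the state can make $\ell$ small (see Appendix A.2 for proof).

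**Lemma 2.** *Let $\epsilon\ge1/n$. Suppose that $\mathbb E\rho(\ell)\le\epsilon$, that $\mathbb P(|z|>B)\le\epsilon$, and that $\tilde m$ lies in a fixed ball of radius $2LB$ with probability at least $1-\epsilon$. Then there is a rigid motion $R$, depending only on $e_{0:k}$, such that*
$$\mathbb E\rho\big(z-R(s_{k+1})\big)+\mathbb E\rho\big(\tilde m-R(m)\big)\lesssim\epsilon.$$
*If the distractors are i.i.d., then $R$ does not depend on them.*

## 4 Predictive Coding with Simulated Negatives

For a model $M=(E,f)$, write $z_t=E(x_t)$ and $m_M=f(z_k,u_k)$. Let $p_f^+(\cdot\mid z_0)$ be the density that $f$ predicts after $k+1$ probing actions from $z_0$. All sums in this section run over the $n$ episodes.

### 4.1 Enforcing Predictive Codes

We use two contrastive scores,
$$\ell_{\rm over}(M)=\sum\ln\frac{q_f(u_{0:k-1}\mid z_0,z_k)}{\nu(u_{0:k-1})},\qquad 
\ell_{\rm cpc}(M)=\sum\ln\frac{\phi(z_{k+1}-m_M)}{p_f^+(z_{k+1}\mid z_0)}.$$
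By Bayes' rule, the first compares the $k$-step likelihood of $z_k$ under the played actions with its average under resampled actions. It is a contrastive form of latent overshooting (Hafner et al., 2019). The second is the one-step score of PC3, with the critic tied to the dynamics, except that the model simulates its own negatives.

### 4.2 Enforcing Consistency

We check the negatives of $M$ against each rival $M'=(E',f')$, whose codes are $z'_t$. First we translate the rival's coordinates into those of $M$ by a measurable choice of
$$\Phi(y)\in\arg\min_{|z|\le B}H\big(q_{f'}(\cdot\mid z'_0,y),\,q_f(\cdot\mid z_0,z)\big).$$
The rival then supplies a prediction and a density for the next code of $M$:
$$\tilde m=f(\Phi(z'_k),u_k),\qquad \tilde p(z)=\iint\phi\big(z-f(\Phi(y),u)\big)\,p_{f'}(y\mid z'_0)\,\nu(u)\,dy\,du.$$
Put $\Delta=m_M-\tilde m$. We say that $M$ *passes* if $|z_k|,|z_{k+1}|\le B$ in every episode and, for every $M'\in\mathcal M$,
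$$\ell_{\rm over}(M')-\ell_{\rm over}(M)\le\iota,\tag{4}$$
$$\sum\Big[(z_{k+1}-m_M)\cdot\Delta-\tfrac12|\Delta|^2\Big]\le\iota,\tag{5}$$
$$\sum\ln\frac{\tilde p(z_{k+1})}{p_f^+(z_{k+1}\mid z_0)}\le\iota.\tag{6}$$
Both (5) and (6) are likelihood-ratio tests. They ask that no rival help to predict the codes of $M$ much better than $M$ does itself.

### 4.3 Recovering the State

The estimator $\hat M=(\hat E,\hat f)$ maximizes $\ell_{\rm cpc}$ over the models that pass. Our main result is the following (see Appendix B for proof).

**Theorem 1.** *With probability at least $1-\delta$, the estimator exists and has the following property. On a fresh episode there is a rigid motion $R$, depending on the episode only through $e_{0:k}$, such that*
$$\mathbb E\rho\big(\hat E(x_{k+1})-R(s_{k+1})\big)+\mathbb E\rho\big(\hat f(\hat E(x_k),u_k)-R(f^*(s_k,u_k))\big)\le\big(K\ln\tfrac n\delta\big)^C\,\frac{\ln(10|\mathcal M|/\delta)}{n}.$$
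*If the distractors are i.i.d., one rigid motion serves for all episodes.*

The bound does not involve the size or complexity of the images. It tends to zero at a fixed noise level and a fixed curvature, so (1) leaves no approximation error. A persistent distractor can at worst move the frame, as a constant camera offset would. With i.i.d. distractors, the latent distance between two images from the distribution of $x_{k+1}$ approximates the distance between their states. This justifies the Euclidean goal cost used in LCE.

## 5 Control Performance

An encoder that is accurate under probing may fail on the states that a controller visits. A change of measure between the two distributions can cost a factor exponential in $d$. We avoid this factor by training one encoder per time step.

Suppose that $f=f^*$ is known and that $s_0$ is revealed, as it is when episodes start from a fixed known state. Let $\pi$ be any measurable controller $u_t=\pi_t(s_{0:t})$. Let $J$ be the expectation of a cost $c(s_{0:T},u_{0:T-1})\in[0,1]$ that is $K$-Lipschitz in each state. The image-based controller $\hat\pi$ gives $\pi$ the inputs $s_0$ and
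$$\hat E_t(x_t)+\eta\xi_t,\qquad \xi_t\sim\mathcal N(0,I),\quad t\ge1.$$
Let $\pi^\eta$ be the same controller with $s_t$ in place of $\hat E_t(x_t)$. For $t=1,\dots,T-1$, we collect $n$ episodes of each of two kinds.

**Anchor episodes:** Simulate $\pi^\eta$ on $f$ for $t$ steps from $s_0$, and call the result $s^\circ$. Choose $\bar v$ with $Y_f(s_0,\bar v,0)=s^\circ$. On the real system, play $\bar v$ and then $k$ probing actions $v$. Let $q_{\bar v}(v\mid s_0,y)$ be the posterior of $v$ given $s_{2k}=y$.

**On-policy episodes:** Run $\hat\pi$ until $x_t$ is observed, and then play $k$ probing actions $v$.

We then choose
$$\hat E_t\in\arg\max_{E\in\mathcal E}\ \sum_{\rm anchor}\ln q_{\bar v}\big(v\mid s_0,E(x_{2k})\big)+\sum_{\text{on-policy}}\ln q_f\big(v\mid E(x_t),E(x_{t+k})\big).$$
The errors of these encoders add over time and do not compound (see Appendix C.1 for proof).

**Theorem 2.** *Suppose that $Y_f$ satisfies (2), that $\beta+1/\tau\le1/(36L^{16})$, and that all $e_t$ have the same marginal law. Set $\eta=(\ln(2T|\mathcal E|/\delta)/n)^{1/4}$. With probability at least $1-\delta$, after at most $2nT$ episodes,*
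$$|J(\hat\pi)-J(\pi)|\le K^C\,T\,\eta.$$

The controller may be globally optimal and discontinuous, and the system may be unstable. Condition (2) asks the dynamics to be invertible in the state. The mechanical example satisfies it for small $h$.

Theorem 1 supplies the dynamics when they can be extrapolated from probing data. Condition (ii) below is a persistent excitation requirement, and it concerns only the latent system (see Appendix C.2 for proof).

**Corollary 3.** *Let the distractors be i.i.d., and let $\mu$ be stationary under probing actions. Suppose that every $f\in\mathcal F$ satisfies the conditions on $f$ in Theorem 2 and the following two conditions.*

*(i) Its trajectories obey $|s_t|\le K\big(|s_0|+\sum_{j<t}(1+|u_j|+|w_j|)\big)$.*

*(ii) For every rigid motion $R$, the error $D(s,u)=f(R(s),u)-R(f^*(s,u))$ satisfies*
$$\rho(D(s,u))\le K(1+|s|^2+|u|^2)\,\mathbb E_{\mu\otimes\nu}\,\rho(D)\quad\text{for all }s,u.$$

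*The learner receives a goal image, distributed as $x_0$, with hidden state $s_{\rm goal}$. The cost is $\frac1T\sum_{t=1}^Tc(|s_t-s_{\rm goal}|,u_{t-1})$ for a known $K$-Lipschitz function $c$ with values in $[0,1]$. The learner does not know $f^*$ and observes neither states nor costs.*

*Then $\operatorname{poly}(K,T,1/\varepsilon,1/\delta,\ln|\mathcal M|)$ episodes suffice to find, with probability $1-\delta$, an image-based controller whose expected cost is within $\varepsilon$ of the best state-feedback controller with $|u_t|\le K$.*

## 6 Related Work

**Control from Rich Observations.** The closest work is RichID (Mhammedi et al., 2020), which has polynomial sample complexity for stable linear systems with quadratic costs. We take from it the ideas of predicting inputs from observations and of training one encoder per step on random roll-outs. Its analysis relies on closed-form Gaussian conditional expectations, which nonlinear dynamics do not have. Song et al. (2024) treat Lipschitz latent dynamics, with sample complexity exponential in the latent dimension. Amortila et al. (2024) show that control from rich observations can be intractable even when the latent dynamics are known. Their positive statistical result scales with pushforward coverability, which is at least exponential in $d$ here. Multi-step inverse models were used to remove distractors in finite state spaces by Efroni et al. (2022) and Lamb et al. (2023).

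**Identifiability.** Equating density ratios and taking differences in a conditioning variable is the standard route to identifiability in contrastive learning (Hyvärinen et al., 2019; see also Zimmermann et al., 2021). González Laiz et al. (2025) apply it to nonlinear dynamics with infinite data. Lemma 2 is a quantitative version for arbitrary measurable encoders, with polynomial constants. Lyu and Fu (2022) give finite-sample bounds for contrastive nonlinear ICA under regularity conditions on the learned map.

For Gaussian latent worlds, Klindt et al. (2026) prove exact and approximate orthogonal identifiability, and Zhang et al. (2026) add actions. Liu et al. (2026) and Mikulasch and Zenke (2026) study identifiability of causal mechanisms and under nuisance. Das et al. (2026) build controllability into affine latent dynamics. To our knowledge, none of these works gives a sample complexity polynomial in the dimension for nonlinear controlled dynamics.

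**Techniques.** Estimation by pairwise tests follows Birgé (2006), and our Hellinger bounds for likelihood ratios are standard (Zhang, 2006). Integration by parts through the inverse Gramian is a finite-dimensional form of the method of Bismut (1984).

## 7 Conclusion

Predictive coding, consistency and low curvature, together with controllability, are enough to recover the state of a nonlinear system from polynomially many episodes without a decoder. Low curvature was introduced to help the planner. In our analysis it also makes the representation learnable.

The polynomials are large, and we have not optimized them. The results require Gaussian noise, a known state dimension, and probing actions that are unbounded and larger than the noise. Our control guarantee for unknown dynamics also needs the extra conditions of Corollary 3. We do not know whether those conditions or the curvature condition can be removed.

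# Supplementary Materials

We repeatedly use $\rho(a+b)\le2\rho(a)+2\rho(b)$ and $\rho(Aa)\le\max(1,\|A\|^2)\rho(a)$. We also use the following facts (Bakry et al., 2014, Chapter 4).

- The standard Gaussian has Poincaré constant $1$, and the Laplace law of scale $\tau$ has constant $4\tau^2$.
- A product has the largest constant of its factors, and an $L$-Lipschitz map multiplies the constant by at most $L^2$.
- Under constant $P$, a $1$-Lipschitz function exceeds its mean by $r$ with probability at most $3e^{-r/\sqrt P}$.

Each of $s_k$, $m=f^*(s_k,u_k)$ and $s_{k+1}$ is a $3L^2$-Lipschitz function of the initial state, actions and noise. Its law therefore has Poincaré constant at most $36K^6$. By the choice of $B$,
$$\mathbb P\big(\max(|s_k|,|s_{k+1}|)>B\big)\le\frac{\delta}{10n},\qquad \mathbb P(|u_k|>B)\le\frac1n,\qquad \mathbb E\big[|w_k|^2\mathbf 1\{|w_k|>B\}\big]\le\frac1n.\tag{7}$$

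## A Proofs in Section 3

### A.1 Proof of Lemma 1

By (1), $\lambda\le1/(6L^3)$.

**An integration by parts formula.** For a function $h(s,v,\omega)$ of polynomial growth, put $N_h(s,y)=p(y\mid s)\,\mathbb E[h\mid s,y]$, where we condition on $Y=y$. The last noise block is additive, so $N_h$ is an integral against a Gaussian kernel in $y$ and is defined everywhere. It is continuous in $y$ when $h$ is continuous in $\omega$. It is $C^1$ when $h$ is $C^1$ with a derivative of polynomial growth.

Let $A=\partial_vY$ and $A^+=A^\top(AA^\top)^{-1}$. Fix vectors $\dot s,\dot y$ and $\alpha\in\{0,1\}$, and put $\dot\omega=\alpha\omega$. Define
$$V=A^+\big(\dot y-\partial_sY\,\dot s-\partial_\omega Y\,\dot\omega\big),\qquad \mathcal D=\dot s\cdot\partial_s+V\cdot\partial_v+\dot\omega\cdot\partial_\omega,$$
$$\kappa=\operatorname{div}_vV+V\cdot\nabla\ln\nu,\qquad r=|\dot s|+|\dot y|+|\dot\omega|.$$
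Then $\mathcal DY=\dot y$. We have $\|A^+\|\le L$, and the formula
$$dA^+=-A^+(dA)A^++(I-A^+A)(dA)^\top(AA^\top)^{-1}$$
gives $\|\partial_vA^+\|\le2L^2\beta$. Hence $|V|\le L^2r$ and $\|\partial_vV\|\le3L^3\beta r$. Since $\dim v\le L$ and $|\nabla\ln\nu|\le\sqrt L/\tau$, we get $|\kappa|\le\lambda r$.

Let $\psi$ be smooth with compact support, and put $\kappa'=\kappa+\alpha(\dim\omega-|\omega|^2)$. Integrating by parts in $(v,\omega)$ gives
$$\dot s\cdot\partial_s\,\mathbb E[\psi(Y)h]=\mathbb E\big[(\dot y\cdot\nabla\psi(Y))\,h+\psi(Y)(\mathcal Dh+\kappa'h)\big].$$
Since $\psi$ is arbitrary,
$$(\dot s\cdot\partial_s+\dot y\cdot\partial_y)N_h=N_{\mathcal Dh+\kappa'h}.\tag{8}$$

**Part (a).** The first claim is (8) with $h=1$, $\alpha=0$ and $\dot y=0$. For the second, fix $s$ and $\omega$, take $\dot s=0$, $\alpha=0$ and $\dot y=a$, and integrate by parts in $v$ alone. This gives $|\mathbb E[a\cdot\nabla\psi(Y)]|\le\lambda|a|\,\mathbb E\psi(Y)$ for $\psi\ge0$. Apply this to the translates $\psi(\cdot+ta)$ for $t\in[0,1]$ and use Grönwall's inequality.

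**Two posterior estimates.** Take $h=1$, $\alpha=1$ and $\dot s=\dot y=0$ in (8). With $X^2=\mathbb E[|\omega|^2\mid s,y]$, we get $X^2\le L+\lambda X$. Therefore
$$\mathbb E[|\omega|^2\mid s,y]\le L^2\quad\text{for all }s,y.\tag{9}$$

Next let $\mathbf n(v)$ be a $C^1$ field of unit vectors with $\|\partial_v\mathbf n\|\le\beta L$, and take
$$h=\mathbf n(v)\cdot\big(Y(s,v,\omega)-Y(s,v,0)\big).$$
Then $|h|\le L|\omega|$, so $\mathbb E[h^2\mid s,y]\le L^4$. For $\alpha=0$,
$$|\mathcal Dh|\le\beta|\omega|(|\dot s|+|V|)+\beta L^2|\omega||V|\le\lambda|\omega|r.$$
By (8), the derivative of $\mathbb E[h\mid s,y]$ in the direction $(\dot s,\dot y)$ equals $\mathbb E[\mathcal Dh\mid s,y]+\operatorname{Cov}(h,\kappa\mid s,y)$. Its absolute value is at most $\lambda(L+L^2)r\le r/(2L)$. Thus
$$\mathbb E[h\mid s,y]\ \text{ is $\tfrac1{2L}$-Lipschitz in $s$ and in $y$.}\tag{10}$$

**Parts (b) and (c).** Suppose a statistic $\chi$ has variance at most $W$ under each of two laws, and that its means differ by $\Gamma$. Center $\chi$ at the midpoint of the means and apply Cauchy–Schwarz. This gives
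$$H^2\ge\Gamma^2/(4W+\Gamma^2).\tag{11}$$

For the lower bound in (b), take $\mathbf n=(y-\tilde y)/|y-\tilde y|$ and $\chi(v)=\mathbf n\cdot Y(s,v,0)$. Given $Y=y$, we have $\chi=\mathbf n\cdot y-h$, and likewise for $\tilde y$. By (10), $\Gamma\ge|y-\tilde y|/2$. We may take $W=L^4$, and (11) gives the claim.

For the upper bound, consider the joint posterior of $v$ and all noise blocks except the last. Its score with respect to $y$ is minus the centered last block. By (9), its Fisher information is at most $L^2$ in every direction. Hence $H\le L|y-\tilde y|/2$ for these joint posteriors, and so for their marginals. Also $H^2\le2$.

For (c), fix $s\ne\tilde s$ and put $D(v)=Y(s,v,0)-Y(\tilde s,v,0)$ and $\mathbf n=D/|D|$. By (2), $\|\partial_v\mathbf n\|\le\beta|s-\tilde s|/|D|\le\beta L$. Take $\chi(v)=\mathbf n(v)\cdot(Y(s,v,0)-y)$. It equals $-h$ under the posterior at $(s,y)$, and it equals $|D|-h$ under the posterior at $(\tilde s,y)$. By (2) and (10), $\Gamma\ge|s-\tilde s|/(2L)$. We may take $W=2L^2|s-\tilde s|^2+2L^4$, and (11) gives the claim. ∎

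### A.2 Proof of Lemma 2

Write $y=s_{k+1}$, $w=y-m$ and $\zeta=z-\tilde m$. Then
$$\ell=\tfrac12|y-m|^2-\tfrac12|z-\tilde m|^2+\ln\big(p^+(y)/\tilde p(z)\big).\tag{12}$$
Given $(s_0,e)$, both $z$ and the last term are functions of $y$.

**Step 1: shifting the mean.** Let $h=1/B$, let $\mathbf e_i$ be the coordinate vectors, and let $a$ range over the vectors $\pm h\mathbf e_i$ and $h(\mathbf e_i+\mathbf e_j)$ for $i<j$. We have
$$m=Y_{f^*}\big(s_1,u_{1:k},(w_{1:k-1},0)\big).$$
Apply Lemma 1(a) for fixed $s_1$ and noise, and then average. Given $(s_0,e)$, the law of $m+a$ is at most $e^{\lambda|a|}$ times the law of $m$.

Using fresh randomness, draw $\tilde m_a$ from the conditional law of $\tilde m$ given $(x_0,m)$, evaluated at $(x_0,m+a)$. Let $\ell_a$ be (12) with $(m,\tilde m)$ replaced by $(m+a,\tilde m_a)$. Given $(s_0,e)$, the density of the law of $(m+a,\tilde m_a,y)$ with respect to the law of $(m,\tilde m,y)$ is at most $e^{\lambda|a|}\phi(w)/\phi(w-a)$. This is at most $10$ when $|w|\le B$. By (7), $\mathbb E\rho(\ell_a)\le10\epsilon+1/n$.

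With $b_a=\tilde m_a-\tilde m$, we have
$$\ell_a-\ell=b_a\cdot\zeta-a\cdot w+\tfrac12|a|^2-\tfrac12|b_a|^2.\tag{13}$$
Let $\mathcal H$ be generated by $s_0,e_{0:k},s_k,u_k$ and all the $\tilde m_a$. Given $\mathcal H$, the vector $w$ is standard Gaussian. Define
$$\theta^2=\mathbb E\Big[\sum_a\rho(\ell_a-\ell)+\mathbf 1\{|z|>B\}\,\Big|\,\mathcal H\Big]+\mathbf 1\big\{\max_a|b_a|>4LB\big\}.$$
The law of each $\tilde m_a$ is at most twice the law of $\tilde m$. The hypotheses therefore give $\mathbb E\theta^2\lesssim\epsilon$.

**Step 2: a local rotation.** We claim that some $\mathcal H$-measurable orthogonal matrix $O$ satisfies
$$\mathbb E[\rho(\zeta-Ow)\mid\mathcal H]\lesssim\theta^2.\tag{14}$$
Condition on $\mathcal H$. We may assume that $\theta$ is below any fixed inverse power of $K\ln(n/\delta)$, because otherwise (14) holds with $O=I$. In particular, all $|b_a|\le4LB$.

Let $S$ be the matrix with rows $b_{h\mathbf e_i}/h$, and let $c_i=(|b_{h\mathbf e_i}|^2-h^2)/(2h)$. Then $\|S\|,|c|\lesssim1$, and (13) gives
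$$\mathbb E\rho(S\zeta-w-c)\lesssim\theta^2.$$
Suppose that a unit vector $\mathbf n$ had $|S^\top\mathbf n|\le1/(10B)$. Then $|\mathbf n\cdot Sz|\le1/10$ whenever $|z|\le B$. So $\mathbf n\cdot w$ would lie in a fixed interval of length $2/5$ with probability above $1/2$, which is impossible for a standard Gaussian. Hence $\|S^{-1}\|\le10B$, and
$$\mathbb E\rho\big(\zeta-S^{-1}(w+c)\big)\lesssim\theta^2.\tag{15}$$

Substitute (15) into (13). The Gaussian variable
$$X_a=(S^{-\top}b_a-a)\cdot w+S^{-\top}b_a\cdot c+\tfrac12|a|^2-\tfrac12|b_a|^2$$
then has $\mathbb E\rho(X_a)\lesssim\theta^2$. Every Gaussian $X$ has $\mathbb EX^4\le3(\mathbb EX^2)^2$, so the Paley–Zygmund inequality gives $\mathbb E\rho(X)\ge\min(1,\mathbb EX^2)/24$. Thus $\mathbb EX_a^2\lesssim\theta^2$. The variance of $X_a$ gives $|b_a-S^\top a|\lesssim\theta$, and its mean then gives
$$\big|a\cdot c+\tfrac12a^\top(I-SS^\top)a\big|\lesssim\theta.$$
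The shifts $\pm h\mathbf e_i$ bound $c$ and the diagonal of $I-SS^\top$. The shifts $h(\mathbf e_i+\mathbf e_j)$ bound the other entries. So $|c|\lesssim\theta$ and $\|I-SS^\top\|\lesssim\theta$. The orthogonal polar factor $O$ of $S^{-1}$ therefore has $\|S^{-1}-O\|\lesssim\theta$, and (15) yields (14).

**Step 3: a global rigid motion.** Let $\bar z$ and $\bar m$ be the projections of $z$ and $\tilde m$ onto the centered balls of radius $B$ and $3B$. Consider the event that $|z|\le B$, $|w|\le B$ and $|\zeta-Ow|\le1$. On it, $\bar z=z$ and $\bar m=\tilde m$. Its complement has probability $\lesssim\epsilon$, and always $|\bar z-\bar m-Ow|\le4B+|w|$. By (7) and (14),
$$\mathbb E|\bar z-\bar m-Ow|^2\lesssim\epsilon.\tag{16}$$

For fixed $e_{0:k}$, we have $\mathbb E[\bar z\mid\mathcal H]=G(m)$, where $G$ is the convolution of $\phi$ with the bounded function $y\mapsto\mathbb E[\bar z\mid s_{k+1}=y,e_{0:k}]$. Differentiating the convolution gives
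$$\nabla G(m)=\mathbb E[\bar zw^\top\mid\mathcal H],\qquad\nabla^2G(m)=\mathbb E[\bar z\otimes(ww^\top-I)\mid\mathcal H].$$
Apply Bessel's inequality to $\bar z-\bar m-Ow$, conditionally on $\mathcal H$, with the Hermite polynomials in $w$ of degree at most two. By (16),
$$\mathbb E\Big[|G(m)-\bar m|^2+\|\nabla G(m)-O\|_F^2+\tfrac12\|\nabla^2G(m)\|_F^2\Big]\lesssim\epsilon.\tag{17}$$

The vector $m$ is independent of $e_{0:k}$ and has Poincaré constant $\lesssim1$. With $\bar A=\mathbb E[\nabla G(m)\mid e_{0:k}]$, the Poincaré inequality gives $\mathbb E\|\nabla G(m)-\bar A\|_F^2\lesssim\epsilon$. Let $Q$ be an orthogonal matrix nearest to $\bar A$. Since $\|\bar A-Q\|_F\le\|\bar A-O\|_F$,
$$\mathbb E\|\nabla G(m)-Q\|_F^2+\mathbb E\|O-Q\|_F^2\lesssim\epsilon.$$
Put $b=\mathbb E[G(m)-Qm\mid e_{0:k}]$ and $R(s)=Qs+b$. A second use of the Poincaré inequality gives $\mathbb E|G(m)-R(m)|^2\lesssim\epsilon$.

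Now (17) gives $\mathbb E|\bar m-R(m)|^2\lesssim\epsilon$. Since $R(y)=R(m)+Qw$, (16) gives $\mathbb E|\bar z-R(y)|^2\lesssim\epsilon$. Undoing the projections changes the truncated errors by $\lesssim\epsilon$. If the distractors are i.i.d., then $G$ does not depend on $e_{0:k}$, and neither does $R$. ∎

## B Proof of Theorem 1

**Concentration.** Let $X$ be a function of one episode with $\mathbb E[e^X\mid\mathcal A]=1$ for some $\sigma$-field $\mathcal A$. Put $h^2=\mathbb E[(e^{X/2}-1)^2\mid\mathcal A]$, so that $\mathbb E[e^{X/2}\mid\mathcal A]=1-h^2/2$. The exponentials of $X$, $(X+h^2)/2$ and $(X+\mathbb Eh^2)/2$ then all have mean at most one. By Markov's inequality, each of the bounds
$$\sum X\le\iota,\qquad\sum h^2\le2\iota-\sum X,\qquad n\,\mathbb Eh^2\le2\iota-\sum X\tag{18}$$
fails with probability at most $e^{-\iota}$. We use seven events of this probability for each model, together with the first bound in (7) for each episode. The total failure probability is less than $\delta$.

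**The true model passes.** By (7), its codes are bounded by $B$. Given $(s_0,s_k,e)$, the actions $u_{0:k-1}$ have density $q_{f^*}(\cdot\mid s_0,s_k)$, and the rival's posterior is a fixed density. Given $(x_0,x_k,u_k)$, the residual $z_{k+1}-m_{M^*}$ is standard Gaussian and $\Delta$ is fixed. Given $x_0$, the code $z_{k+1}$ has density $p^+_{f^*}(\cdot\mid s_0)$, and $\tilde p$ is a fixed density. The first bound in (18) therefore gives (4), (5) and (6) against every rival. So $\hat M$ exists, and $\ell_{\rm cpc}(\hat M)\ge\ell_{\rm cpc}(M^*)$.

From now on, $z_t,\Phi,\tilde m,\tilde p$ and $\Delta$ refer to $\hat M$ with rival $M^*$. The union bound over models allows us to apply (18) to them. A fixed model with $\mathbb P(\max(|z_k|,|z_{k+1}|)>B)>\iota/n$ passes with probability at most $e^{-\iota}$. We may therefore also assume
$$\mathbb P\big(\max(|z_k|,|z_{k+1}|)>B\big)\le\iota/n.\tag{19}$$

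**The translation is accurate.** Let $X$ be the logarithm of the ratio of the action posterior of $\hat M$ to that of $M^*$, and let $\mathcal A=\sigma(s_0,s_k,e)$. Then $h$ is the Hellinger distance between these posteriors. By (4), $\sum X\ge-\iota$, so (18) gives $\sum h^2\le3\iota$ and $\mathbb Eh^2\le3\iota/n$.

When $|z_k|\le B$, the definition of $\Phi$ and the triangle inequality give
$$H\big(q_{\hat f}(\cdot\mid z_0,z_k),\,q_{\hat f}(\cdot\mid z_0,\Phi(s_k))\big)\le2h.$$
In that case Lemma 1(b) gives
$$|\Delta|^2\le L^2|z_k-\Phi(s_k)|^2\le4L^2B^2\rho(z_k-\Phi(s_k))\lesssim h^2.$$
The bound $|z_k|\le B$ holds in every training episode, and (19) controls it on a fresh one. Hence
$$\sum|\Delta|^2\lesssim\iota,\qquad\mathbb E\rho(\Delta)\lesssim\iota/n.\tag{20}$$

**The negatives do not inflate the score.** Since the rival is $M^*$, the prediction $\tilde m$ is a function of $(x_0,s_k,u_k)$, and $\tilde p$ is the density of Section 3.2. Let $\ell$ be as in (3). Expanding the Gaussian densities gives
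$$\ell_{\rm cpc}(\hat M)-\ell_{\rm cpc}(M^*)=\sum\ell+\sum\Big[(z_{k+1}-m_{\hat M})\cdot\Delta+\tfrac12|\Delta|^2\Big]+\sum\ln\frac{\tilde p(z_{k+1})}{p^+_{\hat f}(z_{k+1}\mid z_0)}.$$
The left side is nonnegative. By (5), (6) and (20),
$$-\sum\ell\le2\iota+\sum|\Delta|^2\lesssim\iota.$$

Let $\mathcal A=\sigma(s_0,s_{k+1},e)$. Given $\mathcal A$, the code $z_{k+1}$ is fixed, and the law of $(s_k,u_k)$ is its law given $x_0$ multiplied by $\phi(s_{k+1}-m)/p^+(s_{k+1})$. Hence $\mathbb E[e^\ell\mid\mathcal A]=1$. The last bound in (18) and the inequality $\rho(\ell)\le7(e^{\ell/2}-1)^2$ give $\mathbb E\rho(\ell)\lesssim\iota/n$.

**Conclusion.** We have $|\tilde m-\hat f(0,0)|\le2LB$ whenever $|u_k|\le B$. By (7) and (19), Lemma 2 applies with $\epsilon\lesssim\iota/n$. Finally, (20) lets us replace $\tilde m$ by $m_{\hat M}=\tilde m+\Delta$. ∎

## C Proofs in Section 5

### C.1 Proof of Theorem 2

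We may assume $\eta\le1$. In this proof $\lesssim$ hides only powers of $K$.

**The anchors are well defined.** With $A^+$ as in Appendix A.1, solve $\dot v=A^+(s_0,v,0)\,(s^\circ-Y_f(s_0,0,0))$ for unit time from $v=0$. The vector field is bounded and Lipschitz. The endpoint $\bar v$ satisfies
$$Y_f(s_0,\bar v,0)=s^\circ,\qquad|\bar v|\le L\,|s^\circ-Y_f(s_0,0,0)|.\tag{21}$$
By the chain rule, the map $(s,v,(\omega',\omega))\mapsto Y_f(Y_f(s,\bar v,\omega'),v,\omega)$ is $(L^2,2L^2\beta)$-regular. These parameters satisfy (1) by hypothesis, so Lemma 1(b) applies to $q_{\bar v}$.

**Estimation.** Fix $t$ and condition on the earlier encoders. Whatever their quality, both likelihoods in the definition of $\hat E_t$ are correct at $E^*$. Pair each anchor episode with an on-policy episode, and apply the last bound in (18) to the sum of the two log-likelihood ratios. We use $\iota=\ln(2T|\mathcal E|/\delta)$ and a union bound over encoders and times.

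The expected squared Hellinger error of $\hat E_t$ is then at most $2\eta^4$ on each kind of episode. By Lemma 1(b),
$$\mathbb E_{\rm anchor}\,\rho\big(\hat E_t(x_{2k})-s_{2k}\big)\lesssim\eta^4.\tag{22}$$
On an on-policy episode, put
$$h_t=H\big(q_f(\cdot\mid s_t,s_{t+k}),\,q_f(\cdot\mid\hat E_t(x_t),\hat E_t(x_{t+k}))\big).$$
Then $\mathbb Eh_t^2\le2\eta^4$. The triangle inequality and Lemma 1(b,c) give the pointwise bound
$$\rho\big(\hat E_t(x_t)-s_t\big)\lesssim h_t^2+\rho\big(\hat E_t(x_{t+k})-s_{t+k}\big).\tag{23}$$

**The anchors cover the probes.** In an anchor episode, $|s_k-s^\circ|\le L|\omega'|$. By Lemma 1(a) and Jensen's inequality, the density of $s_{2k}$ given $(s_0,s^\circ)$ is at least
$$e^{-\lambda L\,\mathbb E|\omega'|}\,p_f(\cdot\mid s^\circ)\ge\tfrac12\,p_f(\cdot\mid s^\circ).$$
Call an episode *ideal* if it follows $\pi^\eta$ until time $t$ and then probes. Its state $s_t$ has the law of $s^\circ$. In both ideal and anchor episodes the states are independent of the distractors, and $e_{t+k}$ has the law of $e_{2k}$. So (22) gives
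$$\mathbb E_{\rm ideal}\,\rho\big(\hat E_t(x_{t+k})-s_{t+k}\big)\lesssim\eta^4.\tag{24}$$

**Coupling.** Run $\hat\pi$ and $\pi^\eta$ with the same initial state, noise and distractors. At each step, couple their Gaussian inputs to $\pi$ maximally. Let $\Omega_t$ be the event that these inputs agree at all times before $t$. On $\Omega_t$ the two runs have the same states through time $t$, and they continue to agree if both then play the same probe.

Multiply (23) by $\mathbf 1_{\Omega_t}$ and use (24). This gives
$$\mathbb E\big[\mathbf 1_{\Omega_t}\,\rho(\hat E_t(x_t)-s_t)\big]\lesssim\eta^4.$$
The total variation distance between $\mathcal N(a,\eta^2I)$ and $\mathcal N(b,\eta^2I)$ is at most $\sqrt{\rho(a-b)}/\eta$. By Cauchy–Schwarz, $\mathbb P(\Omega_t\setminus\Omega_{t+1})\lesssim\eta$. Summing over $t$ gives $|J(\hat\pi)-J(\pi^\eta)|\lesssim T\eta$.

**Removing the injected noise.** Under $\pi^\eta$, put $\tilde s_0=s_0$ and $\tilde s_t=s_t+\eta\xi_t$. Given the whole past, $\tilde s_{t+1}$ has law $\mathcal N(f(s_t,u_t),(1+\eta^2)I)$. Its expected KL divergence from $\mathcal N(f(\tilde s_t,u_t),I)$ is at most $L^2d\eta^2/2+d\eta^4/4$.

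Apply the chain rule, the convexity of KL divergence, and Pinsker's inequality. The law of $(\tilde s,u)$ is then within total variation $\lesssim\sqrt T\eta$ of the law of a trajectory of $\pi$. Replacing $\tilde s$ by $s$ changes the expected cost by at most $KT\eta\sqrt d$. Hence $|J(\pi^\eta)-J(\pi)|\lesssim T\eta$. ∎

### C.2 Proof of Corollary 3

**Learning the dynamics.** Fix a small $\alpha>0$, and use enough episodes for the bound of Theorem 1 to be at most $\alpha^2$ with probability $1-\delta/4$. By stationarity, the bound on the encoder also holds at $x_0$, at $x_k$ and at the goal image, with the same $R$. Since $\hat f$ is Lipschitz, its error $D$ satisfies $\mathbb E_{\mu\otimes\nu}\,\rho(D)\lesssim\alpha^2$.

By (7) and (19), the translation part of $R$ has norm at most $2B+1$. We can therefore replace $R$ by a point of a fixed $\alpha$-net of such motions, while keeping all these errors $\lesssim\alpha^2$. The logarithm of the size of the net is $O(d^2\ln(dB/\alpha))$. Regard $R(s_t)$ as the state. Its encoder $R\circ E^*$ belongs to the class $\mathcal E'$ obtained by composing $\mathcal E$ with the net.

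**Learning the controller.** Let $\pi$ be optimal for the dynamics $\hat f$ and the goal $\hat E(x_{\rm goal})$, subject to $|u_t|\le K$. On fresh episodes, run the procedure of Theorem 2 with $\pi$, $\hat f$ and $\mathcal E'$, treating $\hat E(x_0)$ as the revealed initial state. Set its accuracy to $\varepsilon/2$ and its failure probability to $\delta/4$. The number $N$ of transitions that it uses is polynomial in the stated parameters and in $\ln(1/\alpha)$.

Theorem 2 applies exactly to a fictitious system that starts at $\hat E(x_0)$, follows $\hat f$, and displays a state $z$ as $g(R^{-1}(z),e_t)$ for $t\ge1$.

**Comparing the two systems.** We couple the real and fictitious systems one transition at a time. By (ii), a transition at $(s,u)$ separates them with probability $\lesssim\alpha(1+|s|+|u|)$. The first transition of each episode adds $L\sqrt{\rho(\hat E(x_0)-R(s_0))}$, whose mean is $\lesssim\alpha$.

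In each episode, $|\hat E(x_0)-R(s_0)|\le1$ except with probability $\lesssim\alpha^2$. On that event, (i) and (21) bound the expected size of every state and action by $\lesssim T$. So the two training runs agree except with probability $\lesssim NT\alpha$.

The same coupling shows that any controller with $|u_t|\le K$ has expected costs in the two systems that differ by $\lesssim T^2\alpha$, plus $K$ times the error in the goal. By Markov's inequality, that error is $\lesssim\alpha/\sqrt\delta$ with probability $1-\delta/4$. A real state-feedback controller acts as a randomized controller in the fictitious system, so it cannot outperform $\pi$ there.

Choose $\alpha$ to be an inverse polynomial small enough that the training runs agree with probability $1-\delta/4$ and the costs differ by at most $\varepsilon/4$. The total failure probability is then at most $\delta$, and the learned controller is within $\varepsilon/4+\varepsilon/2+\varepsilon/4=\varepsilon$ of optimal. ∎
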